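# Contour Stochastic Gradient Langevin Dynamics Needs Nearly Full Batches: Tight Bounds for Flattening with Mini-batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Contour stochastic gradient Langevin dynamics (CSGLD) flattens a multi-modal distribution using the energy of a mini-batch. We determine the worst-case price of this subsampling at small learning rates, for every batch size $n$ below the data size $N$. Let $\sigma^2=N(N-n)/n$. We construct a smooth target that a full-batch contour sampler handles in polynomial time, but on which mini-batch CSGLD needs $e^{\Omega(\sigma)}$ iterations, whatever its partition, parameters and importance weights. The order of the exponent is optimal. We then let the gradient multipliers be arbitrary functions of all the losses in the batch. The price drops to $e^{\Theta(N/n+\sigma^{2/3})}$ and is attained by an explicit rule. Hence a polynomial cost can be guaranteed exactly when the batch omits $O(\log^2N)$ observations in the first case, and $O(\log^3N)$ in the second.

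## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [Welling and Teh, 2011] tolerates subsampling because its drift is linear in the data: it has the same diffusion limit for every batch size. That diffusion crosses barriers slowly. Flat histogram methods [Berg and Neuhaus, 1991; Wang and Landau, 2001] remove barriers by transforming the energy nonlinearly.

Deng, Lin and Liang [2020] combined the two ideas in CSGLD, which applies the transformation to a mini-batch energy. Their Theorem 2 bounds the bias of the weighted estimator by several terms, one of which is the largest standard deviation of the energy estimate. The analysis of the interacting version has a similar term [Deng et al., 2022]. For bounded losses this standard deviation can be of order
$$\sigma=\sqrt{N(N-n)/n},$$
so the bound is uninformative at the batch sizes used in practice. One might hope to remove the term by a better update of the self-adapting parameter, a finer partition or corrected weights.

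This paper shows that no such repair preserves the acceleration, and finds how much can be gained by leaving the contour family. The table gives the logarithm of the worst-case slowdown relative to full batches, up to an additive $O(\log N)$.

| Multipliers depend on | Log-slowdown | At $n=N/2$ | Polynomial exactly when |
|---|---|---|---|
| the batch energy (CSGLD) | $\Theta(\sigma)$ | $\Theta(N^{1/2})$ | $N-n=O(\log^2N)$ |
| all losses in the batch | $\Theta(N/n+\sigma^{2/3})$ | $\Theta(N^{1/3})$ | $N-n=O(\log^3N)$ |

The lower bounds hold for the discrete-time chain and for the asymptotic variance of its diffusion limit, even if the rule is tuned with full knowledge of the target. The upper bounds concern the asymptotic variance and hold for every data set with bounded losses.

## 2 Flattening with mini-batches

We fix the temperature at one. The target on $\mathbb R^d$ is $\pi\propto e^{-U}$, where
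$$U=U_0+\sum_{i=1}^N\ell_i,\qquad 0\le\ell_i\le1,$$
and all these functions are smooth. Throughout, $c,C>0$ are absolute constants, $N$ exceeds an absolute constant, and
$$v=\frac{n(N-n)}N=\Big(\frac{n\sigma}{N}\Big)^2,\qquad R=\frac Nn+\sigma^{2/3}.$$

### 2.1 Contour rules and batch rules

Each iteration draws a fresh uniform ordered sample $B=(i_1,\dots,i_n)$ without replacement. Write
$$y=(y_0,\dots,y_n)=(U_0,\ell_{i_1},\dots,\ell_{i_n}),\qquad \widetilde U=y_0+\frac Nn\sum_{j=1}^ny_j.$$
A **batch rule** is a measurable map $g=(g_0,\dots,g_n):\mathbb R\times[0,1]^n\to\mathbb R^{n+1}$. It defines the chain
$$x_{k+1}=x_k-\epsilon\sum_{j=0}^ng_j(y(x_k))\nabla y_j(x_k)+\sqrt{2\epsilon}\,w_{k+1},\qquad w_{k+1}\sim\mathcal N(0,I_d).\tag{1}$$
A **contour rule** is the special case in which the sum is $g(\widetilde U)\nabla\widetilde U$ for a scalar function $g$.

CSGLD with parameter $\theta$, exponent $\zeta$ and bandwidth $\Delta u$ uses the contour rule whose value on the $i$-th energy cell is
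$$1+\frac{\zeta}{\Delta u}\big(\log\theta(i)-\log\theta((i-1)\vee1)\big).$$
Every step function on the partition that equals one on the first cell arises from some $\theta$.

### 2.2 Learning rates and cost

The **size** of a rule is
$$|g|=1+\max_j\big(\sup|g_j|+\mathrm{TV}(g_j)\big),$$
where $\mathrm{TV}$ is the supremum of the variation along coordinatewise increasing sequences. For a contour rule this is $1+\frac Nn(\sup|g|+\mathrm{TV}(g))$. We consider rules of finite size.

The theory of CSGLD assumes a sufficiently small learning rate. We make this quantitative and call $\epsilon$ **admissible** if
$$\epsilon\le\epsilon(g):=N^{-8}|g|^{-4}.$$

In all cases below, the sum in (1) has expectation $\nabla V$ for some $V$. The diffusion limit is then the Langevin diffusion for $\mu\propto e^{-V}$. With exact weights $d\pi/d\mu$, its weighted averaging estimator of $\pi(f)$ has asymptotic variance
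$$\mathcal V_\mu(f)=2\sup_\psi\frac{\mathrm{Cov}_\pi(f,\psi)^2}{\int\|\nabla\psi\|^2d\mu},\tag{2}$$
where $\psi$ ranges over nonzero compactly supported Lipschitz functions. This is the variational form of Lemma 11 of Chak et al. [2023], and we take it as the definition. We set $\mathcal V_\mu=\infty$ if $e^{-V}$ is not integrable. The **cost** of a rule converts this variance into iterations:
$$\mathcal C_n(g)=\epsilon(g)^{-1}\sup_{|f|\le1}\mathcal V_\mu(f).$$

### 2.3 How to use the whole batch

Let $g_\star$ be a contour rule designed for exact energies, and let $G_\star$ be a primitive of it. Write $\bar g$ for the midpoint of the range of $g_\star$, and $\Lambda=\sup|g_\star-\bar g|$. Algorithm 1 replaces $G_\star(\widetilde U)$ by a less biased estimate of $G_\star(U)$.

> **Algorithm 1 (A batch rule that imitates $g_\star$).** Set $a=\min\{\sigma^{-2/3},\frac n{6N}\}$ and $p=\frac n{2N-n}$, and let $\nu\sim\mathrm{Bin}(N,p)$.
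>
> **[1.] (Approximation)** Extend $t\mapsto G_\star(y_0+t)-\bar g\cdot(y_0+t)$ from $[0,N]$ to an even $2N$-periodic function. Convolve it with the Jackson kernel $J_a$ of Section A, obtaining $\sum_{|\omega|\le a}\alpha_\omega(y_0)e^{\mathrm i\omega t}$.
>
> **[2.] (Estimation)** With $z_\omega(\ell)=1+(e^{\mathrm i\omega\ell}-1)/p$, put
> $$e_\omega(y)=\sum_{r=0}^n\mathbb P(\nu=r)\prod_{j=1}^rz_\omega(y_j).$$
>
> **[3.] (Simulation)** Run (1) with $g=\nabla_y\Phi$, where
> $$\Phi(y)=\bar g\,\widetilde U+\alpha_0(y_0)+\sum_{\omega\ne0}\alpha_\omega(y_0)e_\omega(y).$$

The function $\Phi$ is real, since the terms at $\pm\omega$ are conjugate.

### 2.4 Related work

First, the analyses of CSGLD and its interacting version [Deng et al., 2020, 2022] give upper bounds that treat energy noise as a small perturbation. We know of no earlier lower bound for this family. Our results do not contradict those bounds, whose noise terms are at least of order one in our examples.

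Second, Johndrow et al. [2020] and Pillai et al. [2024] show that subsampling often cannot make MCMC much faster than a full-data method. Here it makes the sampler exponentially slower. Exponential losses are known for particular corrections of noisy acceptance ratios [Ceperley and Dewing, 1999; Deng et al., 2021]. Our chains have no acceptance step, and our bounds cover all rules in a class.

Third, several tools are borrowed. The link between sample size and polynomial degree goes back to Halmos [1946]. Estimating a nonsmooth functional through a trigonometric approximation follows Lepski et al. [1999]. The product in Algorithm 1 is a Bernoulli analogue of the Poisson estimator [Beskos et al., 2006]. Trade-offs between degree and coefficient size, like the one behind Theorem 3, are studied by Bogdanov et al. [2019].

## 3 Theoretical study of mini-batch flattening

Our examples have two disjoint **phases** $A_-,A_+\subset\mathbb R^d$. We call a data set **benign** if $d=4N^2$, $\pi(A_\pm)=\frac12+o(1)$, and some CSGLD rule with $\Lambda\le\frac12$ has full-batch cost $\mathcal C_N\le N^C$.

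We call it **$T$-hard** for a rule $g$ at batch size $n$ if both of the following hold.

* **(H1)** There is a sign $\iota$ such that, for every admissible $\epsilon$, every $x_0\in A_{-\iota}$ and every $k$, the chain (1) visits $A_\iota$ within $k$ steps with probability at most $k/T$.
* **(H2)** $\mathcal C_n(g)\ge T$.

Under (H1), every weighted average of $1_{A_\iota}(x_1),\dots,1_{A_\iota}(x_k)$ has bias at least $\frac12-o(1)-k/T$. No choice of importance weights can help.

### 3.1 Contour rules

**Theorem 1 (Lower bound for contour rules).** *For every $1\le n<N$ there is a benign data set that is $e^{\sigma/14}$-hard for every contour rule.*

Small learning rates are not the cause. The proof bounds the probability in (H1) by $Ck\epsilon N^4|g|^2e^{-\sigma/14}$. For rules of polynomial size, the simulated time $k\epsilon$ must therefore be at least $e^{\sigma/14}$ up to a polynomial factor.

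The obstruction survives adaptation.

**Corollary 1 (Adaptive samplers).** *On this data set, let step $k$ use a contour rule $g^{(k)}$ that may depend on the past and on the current batch. Suppose that a fixed $\epsilon$ is admissible for all $g^{(k)}$, and that $\sup|g^{(k+1)}-g^{(k)}|$ is bounded by a deterministic sequence tending to zero. Then the number $\mathcal R_k$ of round trips between the phases by time $k$ satisfies*
$$\limsup_{k\to\infty}\mathcal R_k/k\le4e^{-\sigma/14}\quad\text{almost surely.}$$

Under the compactness assumption of Deng et al. [2020], the entries of $\theta_k$ stay away from zero. The rules then have bounded size, and their increments are of the order of the stochastic approximation step size. So the corollary covers CSGLD, and each chain of interacting CSGLD, at every sufficiently small learning rate.

Conversely, ignoring the noise already achieves the optimal order.

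**Theorem 2 (Upper bound for contour rules).** *For every data set, every contour rule $g_\star$ and every $n<N$,*
$$\mathcal C_n(g_\star)\le N^4e^{2\Lambda\sigma}\,\mathcal C_N(g_\star).$$

### 3.2 General batch rules

A batch rule can use the sample variance, or any other statistic of the losses, to correct for noise. The next two theorems determine how much this helps.

**Theorem 3 (Lower bound for batch rules).** *For every $1\le n<N$ there is a benign data set that is $e^{cR}$-hard for every batch rule.*

**Theorem 4 (Upper bound for batch rules).** *For every contour rule $g_\star$ and every $n<N$ there is a batch rule $g$, depending only on $g_\star$, $N$ and $n$, such that for every data set*
$$\mathcal C_n(g)\le\big(Ne^{R}\big)^{C(1+\Lambda)}\,\mathcal C_N(g_\star).$$
*The rule is that of Algorithm 1, except that $g=g_\star$ when $n>N/2$ and $v<15\log N$.*

The two terms of $R$ exchange roles at $n\asymp\sqrt N$. Below that size, a batch cannot produce a polynomial of high enough degree. Above it, the polynomial exists but needs exponentially large multipliers.

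## 4 Examples

### 4.1 A target with two phases

Let $H=2N$, $d=H^2$ and $s(x)=(\|x\|^2-d)/2$. Given a 1-Lipschitz function $z\ge N/2$, put
$$\varphi_0(u)=-\tfrac12\min\{(H-1-|u|)_+,\,z(u)\}.$$
Let $\varphi$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Then $\varphi\le0$, $\varphi$ vanishes outside $(-H,H)$, and
$$|\varphi-\varphi_0|\le\tfrac12,\qquad|\varphi'|\le\tfrac12,\qquad|\varphi''|\le C.$$
Define
$$S(u)=u+\varphi(u),\qquad U(x)=S^{-1}(s(x)),\qquad A_\pm=\{\pm s\ge H\}.$$
Since $\nabla U=x/S'(U)$ and $\frac12\le S'\le\frac32$, the energy is dissipative and $Cd$-smooth. The target
$$\pi(x)\propto e^{\varphi(U(x))}e^{-\|x\|^2/2}$$
is a standard Gaussian with a spherical shell suppressed.

**Lemma 1 (Full batches are fast).** *Every data set with this total energy is benign.*

The exact-energy contour rule $g=S'$ in fact turns (1) into the Gaussian autoregression $x_{k+1}=(1-\epsilon)x_k+\sqrt{2\epsilon}\,w_{k+1}$.

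### 4.2 Data that disagree at one energy

For Theorem 1 take $z\equiv H$, so that $\varphi_0$ is V-shaped with its kink at zero.

Choose an integer $N_1\in[N/4,3N/4]$ with $\mathrm{dist}(nN_1/N,\mathbb Z)\ge\frac18$. To find one, let $i=\lceil N/(4\min\{n,N-n\})\rceil$. Then $i\le\lceil N/4\rceil$ and $\mathrm{dist}(ni/N,\mathbb Z)\ge\frac14$, so one of $\lceil N/4\rceil$ and $\lceil N/4\rceil+i$ works.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-\frac18,\frac18)$, has $\chi(0)=1$, and whose derivative has finitely many monotone pieces. Set
$$\ell_i=1_{i\le N_1}\,\chi(U),\qquad U_0=U-N_1\chi(U).$$
If $K$ counts the batch indices that are at most $N_1$, then
$$\widetilde U=U+\xi\chi(U),\qquad\xi=\frac NnK-N_1,\qquad \mathbb E\xi=0,\qquad \tfrac18\le|\xi|\le N.\tag{3}$$
At the kink, the sampler sees only energies at which there is no noise. It cannot treat both situations correctly.

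### 4.3 Data that are fitted one at a time

For Theorem 3, let $\varsigma$ be the convolution of $\min\{(u+\frac12)_+,1\}$ with a fixed smooth probability density supported in $[-\frac12,\frac12]$. It increases from $0$ to $1$ on $[-1,1]$, and $\sum_{i\in\mathbb Z}\varsigma'(u-i)=1$. Set
$$\ell_i=\varsigma(U-i),\qquad U_0=U-\sum_{i=1}^N\ell_i.$$
Then $U_0$ is nondecreasing in $U$ and constant on $\{1\le U\le N\}$. The profile is the zigzag
$$z(u)=N/2+\mathrm{dist}(u-b_0,2L\mathbb Z),\qquad b_0=\lceil N/4\rceil,$$
with the integer $L\ge1$ chosen in Section C.2.

## 5 Conclusion

In the worst case, flattening from a single mini-batch keeps a polynomial cost only if the batch contains all but polylogarithmically many observations. Within the contour family, tuning can improve only the constant in the exponent $\sigma$. Using the individual losses improves the exponent to $N/n+\sigma^{2/3}$, and no further.

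These are worst-case results at admissible learning rates. They do not cover momentum, control variates, or energy estimates accumulated over many iterations. The upper bounds use exact importance weights, and we do not claim that those are cheap to compute.

---

# Supplementary Material

Section A collects standard facts. Section B turns a residual barrier into a lower bound for the chain. Section C shows that every rule leaves such a barrier, and Section D proves the upper bounds.

## A Background

**(F1)** A hypergeometric variable has the law of a sum of independent Bernoulli variables [Vatutin and Mikhailov, 1982]. With population $N'$, sample size $n'$ and marked fraction $p'$, its variance is $p'(1-p')n'(N'-n')/(N'-1)$.

**(F2)** For each $a>0$ there is an even nonnegative trigonometric polynomial $J_a$, with frequencies in $\frac\pi N\mathbb Z\cap[-a,a]$, such that $\int_{-N}^NJ_a=1$ and $\int_{-N}^N|t|J_a(t)\,dt\le C/a$. This is the rescaled Jackson kernel [DeVore and Lorentz, 1993, Chapter 7].

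**(F3)** If $\mu\propto e^{-V}$, $\mu'\propto e^{-V'}$ and $|V-V'|\le b$, then $\mu\ge e^{-2b}\mu'$. By (2), $\mathcal V_\mu\le e^{2b}\mathcal V_{\mu'}$. This is the comparison argument of Holley and Stroock [1987].

## B From barriers to slow simulation

### B.1 Proof of Lemma 1

Under $\mu'=\mathcal N(0,I_d)$, the variable $s/H$ converges in law to $\mathcal N(0,\frac12)$. The weight $e^{\varphi(U)}\le1$ equals one on $A_\pm$. For each fixed $\delta>0$ it tends to zero uniformly on $\{|s|\le(1-\delta)H\}$. Hence $\pi(A_\pm)\to\frac12$ and $d\pi/d\mu'\le C$. For $|f|\le1$, the Gaussian Poincaré inequality gives
$$\mathrm{Cov}_\pi(f,\psi)^2\le C\,\mathrm{Var}_{\mu'}(\psi)\le C\int\|\nabla\psi\|^2d\mu'.$$

Let $g_\star$ be the average of $S'$ on each cell $(i-1,i]$, $i\in\mathbb Z$. It equals one outside $[-H,H]$, so it is a CSGLD rule. It has $\Lambda\le\frac12$ and full-batch size at most $CN$, and it has a primitive within distance one of $S$. Since $\mu'\propto e^{-S(U)}$, (F3) gives $\mathcal C_N(g_\star)\le N^C$. ∎

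### B.2 The barrier lemma

In both data sets, each $y_j$ is a function of $U$. The sum in (1) therefore equals $\gamma_B(U)\nabla U$, where
$$\gamma_B(u)=\sum_jg_j(y(u))\,y_j'(u).$$
Write $\bar\gamma=\mathbb E\gamma_B$, and let $F$ be a primitive of $\bar\gamma-S'$. The diffusion limit has $\mu\propto e^{-F(U)}e^{-\|x\|^2/2}$, so $F$ is what remains after flattening.

**Lemma 2 (Residual barriers).** *Suppose that $1+\sup|\gamma_B|+\mathrm{TV}(\gamma_B)\le M:=C_0N|g|$ for all $B$, with an absolute constant $C_0\ge1$. Let*
$$\beta=\max_{[-N,N]}F-\min_{[-N,N]}F.$$
*Then the data set is $N^3|g|^2e^\beta$-hard for $g$. Property (H1) persists if each multiplier $\gamma_B(U(x_k))$ is changed by at most $1/N$ before $w_{k+1}$ is drawn.*

**Proof.** Let the minimum be attained at $u_0$ and the maximum at $u_1$. Put $s_i=S(u_i)\in[-3N/2,N]$.

*Step 1: the cost.* We may assume that $\mu$ is normalizable. Let $\psi$ equal one on $\{U\le u_1\}$, vanish on $\{U\ge u_1+1/M\}$, and be linear in $U$ between these levels. Then
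$$|\mathrm{Cov}_\pi(1_{A_+},\psi)|\ge\pi(A_+)\pi(A_-)\ge c.$$
The Gaussian density of $s$ is proportional to $(1+2s/d)^{d/2-1}e^{-s}$, which varies by a bounded factor on $[-H,H]$. Also, $F$ is $CM$-Lipschitz. Thus
$$\int\|\nabla\psi\|^2d\mu\le CM^2d\,\frac{\mu(u_1\le U\le u_1+1/M)}{\mu(u_0\le U\le u_0+1/M)}\le CM^2d\,e^{-\beta}.$$
By (2), $\mathcal C_n(g)\ge cN^4|g|^2e^\beta$. This proves (H2) for large $N$.

*Step 2: one iteration.* Put $h=\epsilon d$. Admissibility gives
$$\sqrt h\,M^2\le C/N.\tag{4}$$
Let $q$ be the multiplier actually used, divided by $S'(U(x))$, so that $|q|\le2M$. The next state is $(1-\epsilon q)x+\sqrt{2\epsilon}\,w$. Write $\rho=\|x\|^2/d$, and let $Z$ be the component of $w$ along $x$. The increment of $s$ is
$$X=-hq\rho+\tfrac12\epsilon hq^2\rho+(1-\epsilon q)\sqrt{2h\rho}\,Z+h\|w\|^2/d.$$
For $\rho\le2$, it differs from $\sqrt{2h\rho}\,Z$ by at most $ChM(1+|Z|+\|w\|^2/d)$. Condition on the past, and write $\bar q$ for the conditional mean of $q$. Since $M\sqrt h$ is small,
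$$\begin{gathered}\mathbb EX=h(1-\rho\bar q)+O(h^2M^2),\qquad \mathbb EX^2=2h\rho+O(h^{3/2}M),\\ \mathbb E|X|^3e^{CM|X|}=O(h^{3/2}).\end{gathered}\tag{5}$$

*Step 3: a smooth envelope.* Assume for now that $u_0\le u_1$. Take the infimum of $\bar\gamma$ over open windows of radius $1/M$, and mollify at the same radius. The result $\gamma_-$ satisfies
$$\gamma_-\le\bar\gamma,\qquad|\gamma_-|\le M,\qquad|\gamma_-'|\le CM^2.$$
The difference $\bar\gamma(u)-\gamma_-(u)$ is at most the variation of $\bar\gamma$ within distance $2/M$ of $u$. Hence $\int(\bar\gamma-\gamma_-)\le4$.

Define $P(S(u))=\gamma_-(u)/S'(u)-1$. Then
$$|P|\le CM,\qquad|P'|\le CM^2,\qquad\bar q\ge1+P(s)-\frac2N,\qquad\int_{s_0}^{s_1}P\ge\beta-4.$$

*Step 4: a Lyapunov function.* Let $\kappa=C_1/N$, with $C_1$ fixed below, and put
$$Q(s)=\exp\int_{s_0}^s(P-\kappa).$$
Choose a smooth cutoff $0\le\eta\le1$ that equals one on $I=[s_0,s_1+1/M]$, vanishes at distance $1/M$ or more from $I$, and satisfies $|\eta^{(i)}|\le CM^i$ for $i\le2$. Set $W(s)=\int_{-\infty}^s\eta Q$. For $i=1,2,3$,
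$$|W^{(i)}(s+t)|\le CM^{i-1}Q(s\vee s_0)\,e^{CM|t|},$$
where $C$ does not depend on $C_1$ once $\kappa\le1$. By Taylor's formula, (4) and (5),
$$\mathbb EW(s+X)-W(s)\le h\big[\rho W''(s)+(1-\rho\bar q)W'(s)\big]+\frac{Ch}NQ(s\vee s_0).$$
On the support of $\eta$ we have $|\rho-1|\le1/N$. The bracket is therefore at most
$$\rho\eta'Q+\eta Q\,(-\rho\kappa+C/N).$$
Fix $C_1$ large. The expected increment of $W$ is then nonpositive for $s\in I$, and at most $ChM$ for $s\le s_0$.

Start in $A_-$, where $W=0$, and stop when $s$ first exceeds $s_1+1/M$. This happens no later than the first visit to $A_+$. At that time $W\ge cQ(s_1)/M\ge ce^\beta/M$. Optional stopping gives
$$\mathbb P(\text{visit }A_+\text{ by time }k)\le CkhM^2e^{-\beta}\le Ck\epsilon N^4|g|^2e^{-\beta}.$$
By admissibility, this proves (H1) for large $N$.

*Step 5: the other direction.* If $u_1<u_0$, define $P$ from the upper envelope of $\bar\gamma$, and use
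$$I=[s_1-1/M,s_0],\qquad Q(s)=\exp\int_s^{s_0}(-P-\kappa),\qquad W(s)=\int_s^\infty\eta Q.$$
Start in $A_+$. The mirrored argument applies wherever $\rho\le2$.

If $\rho>2$, then $W(s)=0$, and the next state has norm at least $1.4\sqrt d-\sqrt{2\epsilon}|Z|$. It enters $\{s\le H\}$, outside which $W$ vanishes, with probability at most $2e^{-cd/\epsilon}$. Since $\sup W\le e^{CMN}$ and $d/\epsilon\ge N^{10}|g|^4$, the expected increment is at most $h$. The same conclusion follows. ∎

## C Proofs of the lower bounds

### C.1 Contour rules

**Proof of Theorem 1.** Use the data of Section 4.2. By (3),
$$\gamma_B(u)=g(u+\xi\chi(u))\,(1+\xi\chi'(u)).$$
The map $u\mapsto u+\xi\chi(u)$ has a bounded number of monotone pieces, and $|\xi|\le N$. So Lemma 2 applies.

Let $G$ be a primitive of $g$, and put $V(u)=\mathbb EG(u+\xi\chi(u))$. We may take $F=V-S$. For $|u|\ge\frac18$ we have $V(u)=G(u)$. Since $\chi(0)=1$ and $|\xi|\ge\frac18$, every contour rule satisfies
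$$V(0)=\mathbb EG(\xi)=\mathbb EV(\xi).$$
The ideal potential $S$ violates this identity, and therefore
$$\beta\ge F(0)-\mathbb EF(\xi)=\mathbb E\varphi(\xi)-\varphi(0)\ge\tfrac12\mathbb E|\xi|-1.$$

By (F1), $v_K=\mathrm{Var}\,K\ge\frac3{16}\max\{1,v\}$, and the fourth central moment of $K$ is at most $3v_K^2+v_K\le9v_K^2$. Hölder's inequality gives $\mathbb E|K-\mathbb EK|\ge\sqrt{v_K}/3$. Hence $\mathbb E|\xi|\ge\sigma/7$ and $\beta\ge\sigma/14-1$. Lemmas 1 and 2 finish the proof. ∎

**Proof of Corollary 1.** Put $T=e^{\sigma/14}$. Suppose that a round trip starts in $A_-$ at time $t$. If $t$ exceeds a deterministic constant, all rules used in the next $T$ steps are uniformly within $N^{-3}$ of $g^{(t-1)}$. The multipliers then differ from those of $g^{(t-1)}$ by at most $1/N$.

Apply Lemma 2 to $g^{(t-1)}$, conditionally at the start of the leg that it designates as slow. Given the past at time $t$, the trip lasts more than $T/2$ steps with probability at least $\frac12$. By the strong law for bounded martingale differences, the completion times $t_j$ satisfy $\liminf t_j/j\ge T/4$ almost surely. ∎

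### C.2 Batch rules

Write $\Delta_Lf(u)=f(u+L)-f(u)$ and $\Delta=\Delta_1$.

**Lemma 3 (Smoothing by subsampling).** *Let $B'$ be a uniform $n'$-subset of $\{1,\dots,N'\}$. For $|\Gamma|\le1$, put $f(b)=\mathbb E\,\Gamma(|B'\cap\{1,\dots,b\}|)$. Suppose $r\ge1$ and $b+r\le N'$. If $r>n'$, then $\Delta^rf(b)=0$. Otherwise*
$$|\Delta^rf(b)|\le(n'+1)\Big(\frac{n'}{N'}\Big)^r\Big(\frac r{\mathrm{Var}\,K'}\Big)^{r/2},$$
*where $K'$ is hypergeometric with population $N'-r$, sample size $n'-r$ and $b$ marked items.*

**Proof.** By symmetry,
$$\Delta^rf(b)=\mathbb E\sum_{E\subseteq\{b+1,\dots,b+r\}}(-1)^{r-|E|}\,\Gamma\big(|B'\cap(\{1,\dots,b\}\cup E)|\big).$$
The sum vanishes unless $B'$ contains all of $b+1,\dots,b+r$. This event is impossible if $r>n'$, and it has probability at most $(n'/N')^r$ otherwise.

Conditionally on the event, the expectation is $\sum_{i=0}^{n'}a_i\Gamma(i)$, where $\sum_ia_iz^i=(z-1)^r\,\mathbb Ez^{K'}$. On the unit circle,
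$$|1-p'+p'z|^2=1-p'(1-p')|z-1|^2\qquad(0\le p'\le1).$$
By (F1), the polynomial is bounded there by
$$\sup_{t\ge0}t^re^{-t^2\mathrm{Var}K'/2}\le(r/\mathrm{Var}\,K')^{r/2}.$$
The same bound holds for each coefficient. ∎

**Proof of Theorem 3.** Use the data of Section 4.3. The path $y(u)$ is coordinatewise nondecreasing, with $\sum_jy_j'\le1$ and $\mathrm{TV}(y_j')\le C$. Hence $|\gamma_B|\le|g|$ and $\mathrm{TV}(\gamma_B)\le CN|g|$. By Lemmas 1 and 2, it suffices to show that
$$N^3|g|^2e^\beta\ge e^{cR}.\tag{6}$$
This is immediate for bounded $R$, so assume that $R$ is large.

*The mean multiplier.* Let $u=b+t$, with an integer $1\le b<N$ and $0\le t<1$. Observations $b$ and $b+1$ have losses $\varsigma(t)$ and $\varsigma(t-1)$; call them active. Of the other $N-2$ observations, exactly $b-1$ have loss one and the rest have loss zero. Their derivatives vanish, and $U_0$ is constant.

Condition on which active observations are sampled. If neither is, then $\gamma_B=0$. Otherwise, average over the ordering of the batch. The result depends only on $t$ and the number of sampled inactive ones, through a function that is bounded by $|g|$ and does not depend on $b$.

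For fixed $t$, the map $b\mapsto\bar\gamma(b+t)/|g|$ is therefore a mixture of functions $f(b-1)$ from Lemma 3, with $N'=N-2$ and $n'\in\{n-1,n-2\}$. The mixture weights do not depend on $b$ and sum to at most one.

*An alternating test.* Let $r\ge1$ satisfy $(r+1)L\le N/4$, and set $I_i=[b_0+iL,b_0+(i+1)L]$ for $0\le i\le r$. The zigzag gives $-(-1)^i\int_{I_i}\varphi'\ge L/2-1$. Each of the numbers $(-1)^i\int_{I_i}F'$ is at most $\beta$. Average them with weights $2^{-r}\binom ri$, using $F'=\bar\gamma-1-\varphi'$. The constant cancels, and
$$\begin{aligned}\beta&\ge\frac L2-1-2^{-r}\int_0^L|\Delta_L^r\bar\gamma(b_0+t)|\,dt\\&\ge\frac L2-1-L\Big(\frac L2\Big)^r\sup|\Delta^r\bar\gamma(u)|.\end{aligned}\tag{7}$$
Here the supremum is over $b_0\le u\le b_0+(r+1)L-r$. The last step holds because $\Delta_L$ is a sum of $L$ translates of $\Delta$.

*Case 1: $N/n\ge\sigma^{2/3}$.* Take $r=n$ and $L=\lfloor N/(4n+4)\rfloor$. Lemma 3 gives $\Delta^r\bar\gamma=0$. So $\beta\ge L/2-1\ge cR$.

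*Case 2: $N/n<\sigma^{2/3}$.* The identities $\sigma^2=(N/n)^2v=(N/n)(N-n)$ give $\sigma^{2/3}<v$ and $\sigma^{4/3}<N$. Take
$$r=\lfloor\sigma^{2/3}/4\rfloor,\qquad L=\lfloor\sigma^{2/3}/10\rfloor.$$
Then $(r+1)L\le N/4$ and $r\le v/4$. Moreover, $v$ is large and at most $\min\{n,N-n,N/4\}$.

The variable $K'$ of Lemma 3 thus has sample size at least $n/2$, at least $(N-n)/2$ unsampled items, and marked fraction in $[\frac15,\frac35]$. So $\mathrm{Var}\,K'\ge v/25$, and
$$|\Delta^r\bar\gamma|\le N|g|\Big(\frac{2n}N\Big)^r\Big(\frac{25r}v\Big)^{r/2}=N|g|\Big(\frac{10\sqrt r}\sigma\Big)^r.$$
Since $5L\sqrt r/\sigma\le\frac14$, inequality (7) gives
$$\beta\ge L/2-1-LN|g|\,4^{-r}.$$
Either $N|g|\le4^{r-1}$, in which case $\beta\ge L/4-1\ge cR$, or $N|g|>4^{r-1}\ge e^{cR}$. Both alternatives imply (6), because $\beta\ge0$. ∎

## D Proofs of the upper bounds

**Proof of Theorem 2.** The averaged potential is $V=\mathbb EG_\star(\widetilde U)$. The function $G_\star(u)-\bar gu$ is $\Lambda$-Lipschitz. Also $\mathbb E\widetilde U=U$, and losses in $[0,1]$ give
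$$\mathrm{Var}\,\widetilde U\le\frac{N\sigma^2}{4(N-1)}\le\sigma^2.$$
Hence $|V-G_\star(U)|\le\Lambda\sigma$. Now apply (F3), noting that the size of $g_\star$ is at most $N$ times its full-batch size. ∎

**Proof of Theorem 4.** If $n>N/2$ and $v<15\log N$, then $\sigma^2\le60\log N$ and Theorem 2 suffices. Otherwise use Algorithm 1, whose averaged potential is $V=\mathbb E\Phi(y)$.

*Approximation.* By (F2), the trigonometric polynomial in step 1 has uniform error at most $C\Lambda/a\le C\Lambda R$. Parseval's identity gives $\sum\omega^2|\alpha_\omega|^2\le\Lambda^2$. Since $\sum_{\omega\ne0}\omega^{-2}\le N^2/3$, the Cauchy–Schwarz inequality yields
$$\sum_{\omega\ne0}|\alpha_\omega|\le\Lambda N.$$

*Size of the factors.* For $|\omega|\le a$ and $0\le\ell\le1$,
$$|z_\omega(\ell)|^2=1+\frac{2(1-p)(1-\cos\omega\ell)}{p^2}\le1+\frac{4a^2\sigma^2}n=:\lambda^2.$$
We have $a^2\sigma^2\le\min\{\sigma^{2/3},v/36\}$. Hence $\lambda\le2$ and $\lambda^n\le e^{2a^2\sigma^2}$.

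*Bias.* Extend the batch to a uniform permutation $(i_1,\dots,i_N)$, independent of $\nu$. Its first $\nu$ entries contain each observation independently with probability $p$. Therefore
$$\mathbb E\prod_{j=1}^\nu z_\omega(\ell_{i_j})=\prod_{i=1}^N\big(1-p+pz_\omega(\ell_i)\big)=e^{\mathrm i\omega(U-U_0)}.$$
The estimator $e_\omega$ omits only the event $\nu>n$, so
$$\big|\mathbb Ee_\omega-e^{\mathrm i\omega(U-U_0)}\big|\le\mathbb E[\lambda^\nu1_{\nu>n}]\le\lambda^n\,\mathbb E2^{\nu-n}=\lambda^ne^{-ND(n/N)},$$
where $D(t)=t\log2+\log(1-t/2)$. This function vanishes at $0$ and $1$ and has $D''\le-\frac14$ between them. Thus $ND(n/N)\ge v/8$, and the bias is at most $e^{v/18-v/8}\le e^{-v/15}$.

Combining these estimates,
$$|V-G_\star(U)|\le C\Lambda R+\Lambda Ne^{-v/15}.$$
If $n\le N/2$, then $v\ge n/2$ and $Ne^{-v/15}\le30N/n$. If $v\ge15\log N$, then $Ne^{-v/15}\le1$. In either case
$$|V-G_\star(U)|\le C\Lambda R.\tag{8}$$

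*Size of the rule.* Since $a\le p\le1$, the function $e_\omega$ and its partial derivatives of order at most two are bounded by $\lambda^n\le e^{2\sigma^{2/3}}$. Along an increasing sequence, each of $y_1,\dots,y_n$ changes by at most one. So $e_\omega$ and its first derivatives have variation at most $n\lambda^n$.

Each $\alpha_\omega'$ is a convolution of $g_\star-\bar g$ with a kernel of $L^1$ norm at most one. For $\omega\ne0$, the coefficient $\alpha_\omega$ is unchanged when the value at $t=0$ is subtracted from the function in step 1. It is therefore such a convolution too, with kernel norm at most $N$. All these functions have supremum and variation at most $CN$ times the full-batch size of $g_\star$.

There are at most $N$ frequencies. By the product rule, the size of $\nabla_y\Phi$ is at most $N^Ce^{2\sigma^{2/3}}$ times the full-batch size of $g_\star$. Together with (8) and (F3), this gives
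$$\mathcal C_n(g)\le N^Ce^{8\sigma^{2/3}+C\Lambda R}\,\mathcal C_N(g_\star),$$
which proves the theorem. ∎
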